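# Value of Learning in Pay-Per-Click Auctions: A One-Click Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine that sells clicks must learn the click-through rate of an ad from the impressions that the ad wins. Li, Mahdian and McAfee proved that when this rate is estimated by its posterior mean, an advertiser facing random prices optimally bids at least her value. We first strengthen their theorem to a necessary and sufficient condition, which also covers auctions that explore. In particular, for every prior, price distribution and discount factor, Thompson sampling still induces overbidding. If the sampler is credited with $\alpha$ fictitious clicks, the advertiser overbids for $\alpha<1$, bids her value for $\alpha=1$, and underbids for $\alpha>1$. Secondly, we show that sampling with one fictitious click is the only consistent scoring rule that is truthful against all price distributions. Finally, we show that when two forward-looking advertisers compete, a truthful auction that responds to bids and depends only on impression and click counts gains nothing from learning in the long run.

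## 1 Introduction

Advertising on search engines is mostly sold by the click. Each advertiser names a price per click, and the auction multiplies it by a *score* that stands for the probability that her ad will be clicked. The largest product wins, and the winner pays for each click the smallest bid with which she would have won.

Scores are learned from past impressions. Winning an auction therefore changes the terms on which an advertiser enters later ones, and she may want to misreport her value even though each auction is truthful in isolation. Li, Mahdian and McAfee [13] call the difference between her optimal bid and her value the *value of learning*. Their main theorem says that it is non-negative when the score is the posterior mean of the click-through rate. They sketch a proof that it is positive when the prior and the prices are uniform, and they propose exploration as the remedy. This leaves open whether exploration removes the incentive, and how much of it is needed.

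In this paper we make three points. First, the sign of the value of learning can be determined without solving the advertiser's dynamic program. It is governed by the drift of her one-round surplus, computed *as if her ad had received one more click than it did* (Theorem 1). The theorem of [13] is a special case, and we obtain its strict form for general distributions (Theorem 2). The same criterion shows that Thompson sampling does not cure overbidding, and that the sign changes at exactly one fictitious click (Theorem 3). One extra click also gives the exact boundary for an advertiser who is better informed than the auctioneer (Theorem 4).

Second, the value of learning can be eliminated. Sampling with one fictitious click is truthful against arbitrary price sequences and with several slots (Theorem 5). It needs no knowledge of the discount factor or of future prices, and it never charges more than the bid. No other consistent scoring rule is truthful against all price distributions (Theorem 6).

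Third, this remedy depends on the assumption, made in [13] and in the results above, that an advertiser does not affect the prices she faces later. For two advertisers who do affect each other, we prove that a large class of auctions cannot be both truthful and able to profit from learning (Theorem 7).

**Previous Work.** Our model and our formula for the optimal bid follow [13]. Hummel and McAfee [10] show that the efficient bid increment in such a model is approximately proportional to the variance of the ad's value divided by its number of impressions. Iyer, Johari and Sundararajan [12] obtain bids of the form "value plus future gain" in a mean field model. Choi and Sayedi [4] find that an entrant may bid above her value against a strategic incumbent. Goel and Munagala [8] observe that an underestimated advertiser may overbid, and address this with per-impression bids. Closest to Theorem 3, Rashid, Rafieian and Ghili [15] study a deployed auction based on Thompson sampling [16]. They prove truthfulness for myopic bidders and note that forward-looking bidders may deviate in either direction.

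Other approaches obtain truthfulness by separating exploration from exploitation [2, 5, 7], by perturbing bids and paying rebates [1], or by charging for the dynamic externality [3]. We keep the usual price rule and change only the score. Theorem 5 rests on the standard size-biasing identity. It is related to the use of estimates with unbiased reciprocals against click fraud by Immorlica, Jain, Mahdian and Talwar [11].

## 2 Model and Notations

A risk-neutral advertiser has value $v>0$ per click and discount factor $\delta\in(0,1)$, and takes part in infinitely many auctions. Each impression of her ad is clicked independently with probability $\lambda$, her *clickability*. Her belief about $\lambda$ is a prior $\pi$ on $(0,1)$. (The proofs of Theorems 1 and 2 also allow atoms at $0$ and $1$, provided some mass lies in between.)

The *state* $s=(k,N)$ records $k$ clicks in $N$ impressions. One more impression leads to $s^+=(k+1,N+1)$ or to $s^-=(k,N+1)$. Let $\pi_s$ be the posterior and $\hat\lambda_s$ its mean. By Bayes' rule,

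$$\pi_{s^+}(d\lambda)=\frac{\lambda}{\hat\lambda_s}\,\pi_s(d\lambda).\tag{1}$$

A *mechanism* specifies for each state the distribution of a threshold $C_s\in[0,\infty]$, which is drawn afresh in every round. The advertiser chooses a bid $b\ge0$ in each round. If $C_s<b$, her ad is shown and she pays $C_s$ if it is clicked. Otherwise the state does not change. We write

$$x_s(b)=\Pr[C_s<b],\qquad \varphi_s(b)=E[(b-C_s)_+]=\int_0^b x_s(y)\,dy,$$

where $y_+=\max(y,0)$. Myerson [14] shows that an auction which is truthful in a single round, and charges nothing for a zero bid, has a monotone allocation and expected payments equal to threshold payments. Up to ties, our model therefore covers all such single-slot auctions that depend on the past only through $s$.

The main examples are *scoring rules*. Here a price per impression $p\ge0$ is drawn from a distribution $\mathcal D_p$, a score $q_s>0$ is drawn independently, and $C_s=p/q_s$. The auction of [13] has $q_s=\hat\lambda_s$. For $\alpha\ge0$, *$\alpha$-click sampling* draws $q_s$ from the distribution proportional to $\lambda^\alpha\pi_s(d\lambda)$. Thus $\alpha=0$ is Thompson sampling, and *one-click sampling* ($\alpha=1$) draws from $\pi_{s^+}$.

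We use two averaging operators on functions of the state:

$$Pf(s)=\hat\lambda_sf(s^+)+(1-\hat\lambda_s)f(s^-),\qquad Qf(s)=\hat\lambda_{s^+}f(s^+)+(1-\hat\lambda_{s^+})f(s^-).$$

The first describes the actual effect of an impression. The second predicts the outcome as if one extra click had been seen. Both $(1-\hat\lambda_s)\hat\lambda_{s^-}$ and $\hat\lambda_s(1-\hat\lambda_{s^+})$ equal $\int\lambda(1-\lambda)\,d\pi_s$, so

$$P(\hat\lambda f)=\hat\lambda\,Qf.\tag{2}$$

We denote by $S_0,S_1,\ldots$ the Markov chain with transition operator $Q$, and by $E^+$ its expectation. Starting from $s$, this chain can be generated by drawing $\lambda$ from $\pi_{s^+}$ and then drawing independent clicks with rate $\lambda$.

## 3 Incentives in auctions with and without exploration

Let $U(s)$ be the advertiser's optimal discounted utility. She earns at most $v$ per click, so $0\le U(s)\le v\hat\lambda_s/(1-\delta)$. The Bellman equation is

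$$U(s)=\sup_b\Big\{\hat\lambda_sE\big[(v-C_s)\mathbf 1_{C_s<b}\big]+\delta x_s(b)PU(s)+\delta(1-x_s(b))U(s)\Big\}.$$

As in [13], define

$$b^*(s)=v+\frac{\delta}{\hat\lambda_s}\big(PU(s)-U(s)\big).\tag{3}$$

By (2) and the bounds on $U$, we have $|b^*(s)-v|\le\delta v/(1-\delta)$. The Bellman equation becomes

$$(1-\delta)\frac{U(s)}{\hat\lambda_s}=\sup_bE\big[(b^*(s)-C_s)\mathbf 1_{C_s<b}\big]=\varphi_s(b^*(s)).\tag{4}$$

If the right side vanishes, then $U(s)=0\le PU(s)$. Hence

$$\varphi_s(b^*(s))=0\quad\Longrightarrow\quad b^*(s)\ge v.\tag{5}$$

In particular $b^*(s)$ is positive, and it attains the supremum in (4). We call it the optimal bid. Another bid $b$ is strictly worse whenever $C_s$ falls strictly between $b$ and $b^*(s)$ with positive probability.

The value of learning $b^*(s)-v$ involves the unknown function $U$. We compare it with the explicit quantity

$$D(s)=\hat\lambda_{s^+}\varphi_{s^+}(v)+(1-\hat\lambda_{s^+})\varphi_{s^-}(v)-\varphi_s(v),$$

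which is the drift of the one-round surplus under $Q$. It does not depend on $\delta$.

**Theorem 1.** *Fix any prior, mechanism and value $v$.*

*(a) We have $b^*\ge v$ in all states and for all $\delta$ if and only if $D\ge0$ in all states.*

*(b) We have $b^*\le v$ in all states and for all $\delta$ if and only if $D\le0$ in all states.*

*(c) For any single $\delta$, we have $b^*=v$ in all states if and only if $D=0$ in all states.*

*When the conditions in (a) or (b) hold, $|b^*(s)-v|\ge\delta|D(s)|$ in every state.*

*Proof.* Put $e=b^*-v$. Since $\varphi_s$ is non-decreasing and $1$-Lipschitz,

$$\varphi_s(b^*(s))=\varphi_s(v)+\xi_se(s)$$

for some $\xi_s\in[0,1]$. We take $\xi_s=0$ when $e(s)=0$. By (2), Equation (3) says that $e=\delta\big(Q(U/\hat\lambda)-U/\hat\lambda\big)$. Substituting (4) gives

$$e=\frac{\delta}{1-\delta}\big(D+Q(\xi e)-\xi e\big).\tag{6}$$

Let $\eta_s=\delta/(1-\delta+\delta\xi_s)$ and $\kappa_s=\xi_s\eta_s$. Then $\delta\le\eta_s\le\delta/(1-\delta)$ and $0\le\kappa_s\le\delta$, and (6) reads $e=\eta\,(D+Q(\xi e))$. We iterate this equation. Since $e$ is bounded, the remainder after $t$ steps is $O(\delta^t)$, and we obtain

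$$b^*(s)-v=\eta_s\Big(D(s)+E^+\Big[\sum_{t\ge1}\kappa_{S_1}\cdots\kappa_{S_t}D(S_t)\;\Big|\;S_0=s\Big]\Big).\tag{7}$$

All the weights are non-negative. This proves the three "if" statements and the final inequality.

For the converses, note that $|D|\le v$, so the expectation in (7) is at most $\delta v/(1-\delta)$ in absolute value. If $D(s)\neq0$, then $b^*(s)-v$ has the sign of $D(s)$ for all small $\delta$. This completes (a) and (b). Finally, if $e$ vanishes everywhere, so does $D$ by (6). ∎

We first apply the theorem to deterministic scores. For these, $\hat\lambda_s/q_s$ is the factor by which the advertiser's expected payment per impression differs from $p$.

**Theorem 2.** *A deterministic scoring rule has $b^*\ge v$ in all states, for all $\mathcal D_p$, $v$ and $\delta$, if and only if $P(\hat\lambda/q)\le\hat\lambda/q$ in all states. This holds for the posterior mean $q=\hat\lambda$. For that rule, $b^*(s)>v$ whenever $\Pr[v\hat\lambda_{s^-}<p<v\hat\lambda_{s^+}]>0$.*

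*Proof.* By (2), the condition is equivalent to $Q(1/q)\le1/q$. For each $p$, the function $y\mapsto(v-py)_+$ is convex and non-increasing. The condition and Jensen's inequality therefore give $D\ge0$.

If the condition fails at $s$, take a constant price $0<p<v\min(q_s,q_{s^+},q_{s^-})$. Then $D(s)=p\,(1/q_s-Q(1/q)(s))<0$. The equivalence now follows from Theorem 1(a).

For $q=\hat\lambda$, Jensen's inequality is strict for every $p$ whose kink $v/p$ lies strictly between $1/\hat\lambda_{s^+}$ and $1/\hat\lambda_{s^-}$. Under the stated assumption, $b^*(s)-v\ge\delta D(s)>0$. ∎

The overbidding theorem of [13] is the case $\hat\lambda/q\equiv1$. We next turn to auctions that explore by sampling.

**Theorem 3.** *Under $\alpha$-click sampling, for every prior, price distribution, value, discount factor and state,*

$$b^*\ge v\ \text{ if }\alpha<1,\qquad b^*=v\ \text{ if }\alpha=1,\qquad b^*\le v\ \text{ if }\alpha>1.$$

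*Both inequalities are strict in every state if the prior is not a point mass and $\Pr[0<p<v\lambda]>0$ for independent $p\sim\mathcal D_p$ and $\lambda\sim\pi$.*

*Proof.* Let $\nu_s$ be the distribution of $q_s$ and $\bar q_s$ its mean. Then $\varphi_s(v)=\int h\,d\nu_s$, where $h(q)=E[(v-p/q)_+]$ is non-decreasing. The densities of $\nu_{s^+}$ and $\nu_{s^-}$ with respect to $\nu_s$ are $\lambda/\bar q_s$ and $(1-\lambda)/(1-\bar q_s)$. In particular $\nu_s=\bar q_s\nu_{s^+}+(1-\bar q_s)\nu_{s^-}$, and so

$$D(s)=(\hat\lambda_{s^+}-\bar q_s)\big(\varphi_{s^+}(v)-\varphi_{s^-}(v)\big)=(\hat\lambda_{s^+}-\bar q_s)\,\frac{\operatorname{Cov}_{\nu_s}(\lambda,h(\lambda))}{\bar q_s(1-\bar q_s)}.\tag{8}$$

The covariance of $\lambda$ with a non-decreasing function of $\lambda$ is non-negative, and it is positive unless that function is almost surely constant.

Raising $\alpha$ by $r>0$ raises $\bar q_s$ by $\operatorname{Cov}_{\nu_s}(\lambda,\lambda^r)/\int\lambda^rd\nu_s$. Hence $\bar q_s$ increases with $\alpha$, and does so strictly unless $\pi$ is a point mass. It equals $\hat\lambda_{s^+}$ at $\alpha=1$. The three weak statements follow from (8) and Theorem 1.

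For strictness, observe that $h(q)-v\Pr[p=0]$ is strictly increasing wherever it is positive. By assumption it is positive on a set of positive $\pi$-measure. Since $\pi$ is not a point mass, $h$ is not almost surely constant under $\pi$, or under the equivalent measure $\nu_s$. Thus $D(s)\ne0$ for $\alpha\neq1$. ∎

For example, let $\pi$ and $\mathcal D_p$ be uniform on the unit interval, as in [13], and let $v\le1$. Then $h(q)=v^2q/2$ and $\bar q_s=(k+1+\alpha)/(N+2+\alpha)$, so

$$D(k,N)=\frac{(1-\alpha)\,v^2\,(N-k+1)}{2(N+3)(N+2+\alpha)(N+3+\alpha)}.$$

In this state and all later ones, $|D|\le|1-\alpha|v^2/(2(N+2)^2)$. By (7), the value of learning has exact order $N^{-2}$ for fixed $\delta$ and $\alpha\ne1$, as long as $k/N$ stays away from $1$.

If $v\le1-\delta$, all optimal bids are at most $1$. For such bids, Thompson sampling and the posterior mean both have $x_s(b)=b\hat\lambda_s$. In this case Thompson sampling leaves the amount of overbidding exactly unchanged.

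So far the two parties have held the same belief. Now suppose that the auctioneer's current belief is $\mathrm{Beta}(a,n-a)$ and that his score is its mean $a/n$, updated from clicks only. The advertiser has at least as much data. Her belief is $\mathrm{Beta}(a',n'-a')$ with $n'\ge n$, or else she knows $\lambda$. Let $\mu$ be her estimate after one more click, which is $(a'+1)/(n'+1)$ or $\lambda$, respectively.

**Theorem 4.** *Fix $v$ and $\delta$. If $\mu\ge(a+1)/(n+1)$, then $b^*\ge v$ in the current state for every price distribution. Otherwise, there is a price distribution for which every optimal bid in this state is less than $v$.*

*Proof.* Call the current state $0$, and take the advertiser's belief as the prior. Put $R_t=Q^t(1/q)(0)$.

Let $X$ be the number of clicks in the first $t$ steps of the $Q$-chain, so that $1/q_{S_t}=(n+t)/(a+X)$. The next step is a click with probability $\mu_t$, which is $(a'+1+X)/(n'+1+t)$ or $\lambda$. Averaging over that step gives

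$$R_{t+1}-R_t=E^+\Big[\frac{Y}{(a+X)(a+X+1)}\Big],\qquad Y=a+X+1-\mu_t(n+t+1).\tag{9}$$

Since $n'\ge n$, the variable $Y$ is a non-decreasing function of $X$. Also $E^+X=t\mu$ and $E^+\mu_t=\mu$, so $E^+Y=a+1-\mu(n+1)$.

Suppose first that $\mu\ge(a+1)/(n+1)$. Then $E^+Y\le0$. The factor multiplying $Y$ in (9) is positive and decreasing in $X$, so its covariance with $Y$ is non-positive. Therefore $R_t\le R_0$ for all $t$.

Let $z=va/n$, and consider the strategy that bids $z/q_s$ in state $s$. It wins exactly when $p<z$, so the number of impressions before any round is independent of $\lambda$ and of the clicks. Given that this number is $t$, the expected utility in the round is, by (2),

$$\hat\lambda_0\big(v\Pr[p<z]-R_t\,E[p\mathbf 1_{p<z}]\big)\ \ge\ \hat\lambda_0\varphi_0(v).$$

By (4), $\varphi_0(b^*(0))\ge\varphi_0(v)$. The function $\varphi_0$ is strictly increasing wherever it is positive. Hence either $b^*(0)\ge v$ or $\varphi_0(b^*(0))=0$, and in the latter case (5) applies.

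Suppose instead that $\mu<(a+1)/(n+1)$. Then $R_1>R_0$ by (9). For small $\epsilon>0$, let the price be

- $v/(1-\delta)$ with probability $1-\epsilon$;
- $p_0=va/(n+1)$ with probability $\epsilon-\epsilon^2$;
- uniform on $[0,v]$ with probability $\epsilon^2$.

Scores are below $1$, so bids up to $v/(1-\delta)$ win with probability at most $\epsilon$. Hence $\xi$, $\kappa$ and $D$ are $O(\epsilon)$ uniformly over states.

The threshold $p_0/q$ is at most $v$ in state $0$ and in both of its successors. Thus $D(0)=-\epsilon p_0(R_1-R_0)+O(\epsilon^2)$, while the expectation in (7) is $O(\epsilon^2)$. For small $\epsilon$ we get $b^*(0)<v$. Because of the uniform component, every bid of $v$ or more is strictly worse than $b^*(0)$. ∎

The case of a common belief lies exactly on the boundary of this condition.

## 4 Eliminating the value of learning

The truthfulness of one-click sampling has a direct explanation, which applies well beyond the model of Section 2.

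Let $\omega_t$ describe the competing bids and the available slots in round $t$. An ad whose bid times score is $z$ receives a slot with position bias $\Gamma(z,\omega_t)\in[0,1]$, and is clicked with probability $\lambda\Gamma$. It is assessed a charge $\Pi(z,\omega_t)\ge0$, which vanishes if $z=0$ or $\Gamma=0$. With score $q$, the charge is collected as a price of $\Pi/(q\Gamma)$ per click. We assume one-round truthfulness:

$$H(y,\omega):=y\Gamma(y,\omega)-\Pi(y,\omega)\ \ge\ y\Gamma(z,\omega)-\Pi(z,\omega)\quad\text{for all }y,z\ge0.$$

The multi-slot VCG auction is an example. Taking $z=0$ shows that the price per click never exceeds the bid.

The advertiser's value $v_t$ may also change over time. The sequence $(\omega_t,v_t)$ is arbitrary and may be random. We require only that it is unaffected by her bids, and independent of $\lambda$ and of the randomness used for clicks and scores. Let $\pi_t$ be the posterior before round $t$ and $\hat\lambda_t$ its mean. One-click sampling draws $q$ from $\lambda\,\pi_t(d\lambda)/\hat\lambda_t$.

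**Theorem 5.** *Under one-click sampling, every strategy earns at most $E[H(v_t\lambda,\omega_t)]$ in expectation in round $t$. Bidding $v_t$ in that round attains this bound, whatever was bid earlier. Hence truthful bidding is optimal for every horizon and every way of discounting. Moreover, a truthful advertiser's expected clicks and expected payment in each round are the same as if her score were the true $\lambda$.*

*Proof.* Condition on the whole sequence of environments and values, and on the history before round $t$. Earlier bids and scores depend on $\lambda$ only through earlier clicks. So $\lambda$ has conditional distribution $\pi_t$, and it is conditionally independent of the new bid and score.

For a bid $b$ and score $q$, the expected utility in the round is

$$\frac{\hat\lambda_t}{q}\big(v_tq\,\Gamma(bq,\omega_t)-\Pi(bq,\omega_t)\big)\le\frac{\hat\lambda_t}{q}H(v_tq,\omega_t),$$

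with equality for $b=v_t$. By the choice of the distribution of $q$, every $f\ge0$ satisfies

$$E\Big[\frac{\hat\lambda_t}{q}f(q)\Big]=\int f\,d\pi_t.$$

Take $f(q)=H(v_tq,\omega_t)$ and remove the conditioning. The result is $E[H(v_t\lambda,\omega_t)]$, which does not depend on the strategy. For clicks take $f(q)=q\,\Gamma(v_tq,\omega_t)$, and for payments take $f(q)=\Pi(v_tq,\omega_t)$. ∎

In other words, the advertiser already receives in expectation everything that complete learning would give her.

We now return to the model of Section 2 and prove a converse. A scoring rule is *consistent* if, for $\pi$-almost every $\lambda$, its score after $t$ impressions with click rate $\lambda$ converges to $\lambda$ in probability. Doob's theorem [6] says that posteriors concentrate at the true parameter for almost every parameter under the prior. Applied to the prior $\pi_{(1,1)}$, which is equivalent to $\pi$, it shows that one-click sampling is consistent.

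**Theorem 6.** *Fix $\delta$, and suppose that every $C_s$ gives positive probability to every open subinterval of $(0,\infty)$. Truthful bidding is optimal in all states for all $v$ if and only if*

$$x_s(b)=\int K(\lambda,b)\,\pi_{s^+}(d\lambda)\qquad\text{for all }s\text{ and }b>0,\tag{10}$$

*where $K$ does not depend on $s$ and each $K(\lambda,\cdot)$ is the winning probability function of some threshold. Furthermore, against exponentially distributed prices, the only consistent scoring rule with this property is one-click sampling.*

*Proof.* Start the $Q$-chain at $(0,0)$, with $\lambda$ drawn from $\pi_{(1,1)}$. Given $S_t=s$, the distribution of $\lambda$ is $\pi_{s^+}$. So (10) makes $x_{S_t}(b)$ a martingale. Integrating over $b$ gives $D=0$, and Theorem 1(c) gives truthfulness.

Conversely, the assumption on $C_s$ makes $b^*$ the only optimal bid. Truthfulness therefore gives $D=0$ for all $v$, by Theorem 1(c). Taking the left derivative in $v$ shows that $x_{S_t}(b)$ is a bounded martingale for each $b>0$. It converges almost surely and in mean.

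The limit is unchanged by permuting finitely many click outcomes. By the Hewitt–Savage law [9], such a function of an i.i.d. sequence is almost surely constant. Applying this conditionally on $\lambda$, we see that the limit is a function $K(\lambda,b)$. Conditioning on $S_t=s$ gives (10).

Outside a single null set, $K(\lambda,\cdot)$ is non-decreasing on the rationals. Replace it by its left limit along the rationals. It is then of the required form, and (10) persists because $x_s$ is left-continuous.

Finally, consider a consistent scoring rule, with $\Pr[p<z]=1-e^{-cz}$ for some $c>0$. Its thresholds satisfy the hypothesis, and $x_s(b)=1-E[e^{-cbq_s}]$. By consistency and bounded convergence, $x_{S_t}(b)$ tends in mean to $1-e^{-cb\lambda}$, which identifies $K$. Equation (10) becomes

$$E[e^{-cbq_s}]=\int e^{-cb\lambda}\,\pi_{s^+}(d\lambda)\qquad\text{for all }b>0.$$

A distribution on $[0,\infty)$ is determined by its Laplace transform, so $q_s$ has distribution $\pi_{s^+}$. ∎

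Consequently, unless the prior is a point mass, no consistent deterministic score is truthful against all price distributions. This includes the posterior mean plus any vanishing exploration bonus, which is the type of rule proposed in [13].

**The cost of one-click sampling.** In the uniform example of Section 3, the efficiency loss is only logarithmic. Count welfare as $v\lambda$ when the ad is shown and as $p$ otherwise, and compare with an auctioneer who knows $\lambda$. By Theorem 5, the advertiser's expected clicks are the same in both auctions. The loss in state $s$ thus comes entirely from displaced competitors, and equals

$$\frac{v^2}{2}\Big(\int\lambda^2d\pi_{s^+}-\int\lambda^2d\pi_s\Big)=v\hat\lambda_{s^+}\cdot\frac{v(1-\hat\lambda_s)}{N+4}.$$

The first factor is the probability of winning, so we may charge the second factor to each impression won. Draw the entire click sequence in advance. Each value of $N$ is charged at most once, and the posterior mean after $N$ outcomes has expectation $1/2$. The total expected loss in $T$ rounds is therefore at most

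$$\frac v2\sum_{N=0}^{T-1}\frac1{N+4}\le\frac v2\ln\Big(1+\frac T3\Big).$$

## 5 Efficiency of truthful auctions with competing advertisers

When two advertisers compete repeatedly, a loss by one of them lets the auction learn about the other. We show that the resulting incentive constraints remove the long-run benefit of learning altogether.

Let the advertisers have independent priors with means $m_1$ and $m_2$. Either prior may be a point mass. The state $s=(s_1,s_2)$ records the counts of both ads. In each round, ad 1 is shown with probability $x_1=x(s,b_1,b_2)$ and ad 2 with probability $x_2=1-x$. Payments are threshold payments. Holding the other bid fixed, the one-round utility of advertiser $i$ from a bid $b$ is

$$\hat\lambda_i\Big((v_i-b)\,x_i(b)+\int_0^bx_i(y)\,dy\Big).$$

We call the mechanism *responsive* if each $x_i$ is continuous and strictly increasing in $b_i$ whenever both bids are positive. For example, $\alpha$-click sampling with Beta priors is responsive. We call it *truthful* if, for all positive values and from every state, always bidding one's value is a best response when the rival does the same.

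**Theorem 7.** *Suppose that a responsive mechanism is truthful for some $\delta\in(0,1)$. Then for all values and all $t\ge2$, its expected welfare in round $t+1$ is at most*

$$\Big(1+\frac1{\sqrt{\min(m_1,m_2)\lfloor t/2\rfloor}}\Big)\max(v_1m_1,v_2m_2).$$

*Proof.* Let $P_i$ and $Q_i$ be the operators of Section 2, acting on $s_i$. Operators with different subscripts commute. Let $U_i$ and $u_i$ be the discounted and one-round utilities of advertiser $i$ under truthful play, and let $j$ be her rival.

If she bids $b$ once and is truthful afterwards, she obtains $\hat\lambda_iJ(b)+\delta P_jU_i$, where

$$J(b)=(w-b)\,x_i(b)+\int_0^bx_i(y)\,dy,\qquad w=v_i+\frac{\delta}{\hat\lambda_i}(P_iU_i-P_jU_i).$$

We have

$$J(b)-J(v_i)=(w-b)\big(x_i(b)-x_i(v_i)\big)+\int_{v_i}^b\big(x_i(y)-x_i(v_i)\big)\,dy.$$

By responsiveness, this is positive for any positive $b$ strictly between $v_i$ and $w$. Truthfulness therefore forces $w=v_i$, that is, $P_1U_i=P_2U_i$ in every state.

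It follows that $u_i=U_i-\delta P_1U_i$, and hence that $P_1u_i=P_2u_i$. This holds for all $v_i$. Differentiating in $v_i$ gives

$$P_1(\hat\lambda_ix_i)=P_2(\hat\lambda_ix_i),\tag{11}$$

where from now on $x_i$ is evaluated at the truthful bids. By (2), the cases $i=1$ and $i=2$ become

$$Q_1x=P_2x,\qquad P_1x=Q_2x.\tag{12}$$

Under truthful play, the state has transition operator $f\mapsto xP_1f+(1-x)P_2f$. On functions with $P_1f=P_2f$, it agrees with both $P_1$ and $P_2$, and it preserves this class of functions. By (11) and (2), the expected welfare in round $t+1$ is thus

$$v_1m_1A+v_2m_2(1-B),\qquad A=Q_1^tx(0),\quad B=Q_2^tx(0),$$

where $0$ denotes the initial state. This is at most $(1+|A-B|)\max(v_1m_1,v_2m_2)$. It remains to bound $|A-B|$.

Consider a single advertiser with prior mean $m$, and a function $f$ with values in $[0,1]$. The numbers $P^{r'}f(s)$ and $Q^{r'}f(s)$ are the integrals of the same $[0,1]$-valued function of $\lambda$ against $\pi_s$ and $\pi_{s^+}$. They differ by at most the total variation distance between these measures, which by (1) is $\int|\lambda-\hat\lambda_s|\,d\pi_s/(2\hat\lambda_s)$. Applying $Q^r$ with $r\ge1$ and using (2), we get

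$$\big|Q^rP^{r'}f(0)-Q^{r+r'}f(0)\big|\le\frac{E|\lambda-\hat\lambda_{(k,r)}|}{2m}\le\frac1{2\sqrt{mr}}.\tag{13}$$

Here $\lambda$ is drawn from the prior and $k$ is the number of clicks in $r$ impressions. The last step uses the Cauchy–Schwarz inequality, together with

$$E(\lambda-\hat\lambda_{(k,r)})^2\le E(\lambda-k/r)^2\le m/r.$$

Now take $r=\lfloor t/2\rfloor$ and $r'=t-r$. By (12) and commutation, $P_1^{r'}x=Q_2^{r'}x$ and $Q_1^rx=P_2^rx$. Hence

$$Q_1^rP_1^{r'}x=Q_1^rQ_2^{r'}x=Q_2^{r'}Q_1^rx=Q_2^{r'}P_2^rx.$$

Evaluate this at the initial state. By (13), the first expression is within $1/(2\sqrt{m_1r})$ of $A$, and the last is within $1/(2\sqrt{m_2r'})$ of $B$. Adding the two errors proves the theorem. ∎

The limit $\max(v_1m_1,v_2m_2)$ is what an auctioneer achieves by never looking at a click. With uniform priors and unit values it is $1/2$, whereas knowing the clickabilities yields $2/3$.

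The theorem concerns auctions that always fill the slot, respond to bids, charge threshold prices, and treat all past impressions of an ad alike. The truthful learning mechanisms of [1, 2, 3, 5, 7] each give up at least one of these properties.
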